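# The cost of removing ties from symmetric multi-level linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-level linear and mixed-integer programs which decide satisfiability of 3-CNF formulas in $N$ variables, depend affinely on the formula, and are symmetric under negation of variables. With ties, two levels and size $O(N^3)$ are enough. We show unconditionally that if no player faces a tie after any history, the size is $2^{\Omega(N)}$, whatever the number of levels. We also determine the trade-off between size and number of ties, up to a logarithmic factor in the exponent when integer variables are allowed.

## 1 Introduction

In a multi-level linear program, several players fix variables in turn, each anticipating the optimal replies of those who follow. Jeroslow [10] proved that programs with $L+1$ levels are hard for level $L$ of the polynomial-time hierarchy. Sugishita and Carvalho [14] have recently supplied the matching upper bound for fixed $L$.

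Jeroslow's construction relies on a convention about what an indifferent player does. Blair [3] asked whether such ties contribute to the difficulty, and gave equally hard programs with unique optimal solutions. He removes ties by charging a small amount $\epsilon_i$ for setting a variable to 1 rather than 0. These charges are foreign to the problem being encoded. Satisfiability is unaffected when a variable is replaced by its negation, but the program prefers one of the two values.

It is natural to hope that auxiliary variables, or more levels, could remove the ties without such a bias. We show that this costs exponential size. Call a program *neutral* if it is symmetric under negation of variables. Its *multiplicity* is the product, over the players, of the largest number of optimal decisions the player can have. (Section 2 gives the exact definitions. The data must be affine in the formula, and optima must be attained.) A neutral program of size $s$ and multiplicity $M$ which decides satisfiability in $N$ variables has

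$$(1+\log M)\,\log s\;\ge\;\delta N \tag{1}$$

where $\delta>0$ is an absolute constant and logarithms are to base 2. The program may have any number of levels, integer variables, and arbitrary real coefficients. No complexity assumption is used.

Thus a neutral program without ties has exponential size, and one of polynomial size has multiplicity $2^{\Omega(N/\log N)}$. A polynomial-size program without ties can be neutral in only $O(\log N)$ variables, so a bias on nearly all of them is unavoidable. We construct 0-1 programs which come within a factor $O(\log N)$ of (1) throughout its range. For infinitely many $N$, we also prove (1) for programs which are symmetric in the $N$ vertices of a graph and approximate its stability number within a given constant factor. There $\delta$ depends on the factor.

Lower bounds for symmetric formulations begin with Yannakakis [16]. The closest earlier result is that of Atserias, Dawar and Ochremiak [2]: a *one-level* linear program which recognizes satisfiability, and is symmetric under all permutations of the variables, has size $2^{\Omega(N)}$. Their proof rests on the definability of linear programming in a logic with counting, for which inapproximability results appear in [1]. That route is not available for the non-convex programs considered here.

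We borrow several ideas. The invariance of a unique solution under automorphisms was used by Kolaitis [11] in studying implicit definitions. Parity equations on graphs are standard hard examples [5, 15], and their automorphisms are exploited in [6]. Attaching signs to short sums of equations is due to Grigoriev [9]. Rossman [12] studies symmetry under negations for bounded-depth formulas.

Our bounds concern the size of formulations, not running time. The hard instances are systems of equations modulo 2, and proving (1) without any symmetry would show that NP has no polynomial-size circuits. Also, with three or more levels it is essential that ties are counted after every history, and not only along the optimal play as in [3]. For bilevel linear programs a unique optimal solution is already enough (Corollary 8).

## 2 A neutral program with ties

An *input* is a 0-1 vector $y$. For satisfiability, $y$ has a coordinate $y_c$ for each clause $c$ on three distinct variables, and $y_c=1$ when $c$ is in the formula.

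A *program* has players $L,L-1,\dots,0$, who move in that order. Player $j$ chooses a real vector $z_j$, some of whose coordinates may be restricted to the integers. We write $z=(z_L,\dots,z_0)$ and call $z_{>j}=(z_L,\dots,z_{j+1})$ the *history* seen by player $j$. This player maximizes an objective $F_j(y,z)$ and has finitely many constraints $G_r(y,z)\le 0$. All these functions are affine in $z$, with coefficients that are affine in $y$. The *size* $s$ is the total number of input coordinates, variables and constraints.

We use the usual optimistic definition of a solution, as in [14]. Inductively, $z$ is *feasible for $j$* if it satisfies the constraints of players $0,\dots,j$ and

$$F_i(y,z)=\mathrm{opt}_i(y,z_{>i})\qquad\text{for all } i<j. \tag{2}$$

Here $\mathrm{opt}_j(y,h)$ is the maximum of $F_j(y,z)$ over those $z$ with $z_{>j}=h$ which are feasible for $j$, or $-\infty$ if there are none. We consider only programs in which the maximum is attained whenever such $z$ exist. If $z$ attains it, $z_j$ is an *optimal decision* after $h$. The *value* of the program is $\mathrm{opt}_L(y)$. The program *decides satisfiability* if no satisfiable formula has the same value as an unsatisfiable one.

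Let $M_j\ge1$ be the least upper bound, over all $y$ and $h$, on the number of optimal decisions of player $j$. If player 0 has no integer variables, we do not count his ties and put $M_0=1$. The *multiplicity* is $M=M_0M_1\cdots M_L$. Our lower bounds are trivial if $M$ is infinite. When nobody ever has two optimal decisions, $M=1$ and the optimistic convention plays no part.

Suppose a group permutes the input coordinates. The program is *symmetric* under the group if the group also acts by permutations on each player's integer variables, continuous variables and constraints, so that identically

$$F_j(gy,gz)=F_j(y,z),\qquad G_{gr}(gy,gz)=G_r(y,z). \tag{3}$$

The group $\mathbb F_2^N$ acts on clauses, with $g$ negating the variables in its support. A program symmetric under this group is *neutral*.

As long as ties are allowed, neutrality is no obstacle to reaching any level of the hierarchy. The reduction in [3] starts from the following problem, which for $L=1$ is satisfiability.

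> **THE SATISFIABILITY GAME:** The variables of a formula $y$ are divided into fixed sets $I_L,\dots,I_1$. Players $L,\dots,1$ in turn give truth values to their own sets. Can the odd-numbered players make the formula true, whatever the others do?

**Lemma 1** *There is a neutral $(L+1)$-level linear program, of size $O(N^3)$ and multiplicity at most $2^N$, whose value determines the winner of the Satisfiability Game.*

Proof: We use penalties for fractional values, as in [3, 10]. There is a variable $X_\ell\ge0$ for each literal $\ell$, controlled by the owner of the literal. Player 0 controls $S$ and the $D_x$. All constraints belong to player 0:

$$X_x+X_{\neg x}=1,\quad D_x\le X_x,\quad D_x\le X_{\neg x},\quad S\le 1,\quad S\le 1-y_c+\sum_{\ell\in c}X_\ell. \tag{4}$$

Player 0 maximizes $S+\sum_x D_x$. Player $j\geq 1$ maximizes $(-1)^{j+1}S-2\sum_{x\in I_j}D_x$. The program is plainly neutral.

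Player 0 makes $D_x$ the distance from $X_x$ to the nearest integer, and makes $S$ the least of its upper bounds. Calling this $S(X)$, we have $|S(X)-S(X')|\le\sum_x|X_x-X'_x|$.

Suppose inductively that players $j-1,\dots,1$ always choose 0-1 values, and that the resulting $S$ is the minimax value of $S(X)$ over such choices. As a function of the history, this minimax value satisfies the same inequality. If player $j$ rounds his variables, $S$ changes by at most $\sum_{x\in I_j}D_x$ and he saves twice that amount. So he too chooses 0-1 values, and among these he maximizes or minimizes $S$. Hence $M_j\le2^{|I_j|}$. At a 0-1 point, $S(X)$ is the truth value of the formula. □

## 3 Programs with few ties cannot solve parity equations

A unique optimal decision is fixed by every symmetry of the input and the history. We will use this to carry optimal play from a solvable system of equations to an unsolvable one. The map we use is not a symmetry, but each single constraint sees it as one.

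Let $A$ be an $m\times n$ matrix over $\mathbb F_2$, and let $d,w>0$. Write $|v|$ for the number of ones in $v$. Call $f\in\mathbb F_2^m$ *short* if $|f|<d/3$. We assume:

**(a)** If $fA=0$ and $f\ne0$, then $|f|\ge d$.

**(b)** If $v$ is in the row space of $A$ and $|v|<w$, then $v=fA$ for some short $f$.

Let $E=\mathbb F_2^{2n}$, with its coordinates arranged in $n$ pairs. A *selection* $\sigma$ picks one coordinate from each pair. The $m\times 2n$ matrix $A_\sigma$ has column $i$ of $A$ at the selected coordinate of pair $i$, and zeros elsewhere.

Suppose $E$ acts on the input coordinates, and that each system $A_\sigma x=b$ is encoded as an input $y(\sigma,b)$. We assume:

**(c)** $g\,y(\sigma,b)=y(\sigma,\,b+A_\sigma g)$ for all $g\in E$.

**(d)** For fixed $\sigma$, each coordinate of $y(\sigma,b)$ depends on fewer than $d/3$ entries of $b$.

For the rest of this section, fix a program which is symmetric under $E$ and has

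$$(1+\log M)\log s<w. \tag{5}$$

Put $\mu_j=\lfloor\log M_j\rfloor$ and $t=\mu_0+\dots+\mu_L$, so that $s^{t+1}<2^w$.

Any real vector $z$ whose coordinates are permuted by $E$ is the sum of its *components*

$$z^v=\frac1{|E|}\sum_{g\in E}(-1)^{\langle g,v\rangle}gz\qquad(v\in E).$$

They satisfy $gz^v=(-1)^{\langle g,v\rangle}z^v$, and this property determines the decomposition.

If $\omega$ is an input coordinate, a variable or a constraint, let $U_\omega$ be the subspace of $E$ orthogonal to all $g$ which fix $\omega$. Note that $z^v_\omega\neq0$ implies $v\in U_\omega$. Since $E$ is abelian, $U_\omega$ is the same for all members of an orbit, and it has as many elements as the orbit. Therefore

$$W=\bigcup_\omega U_\omega$$

has at most $s$ elements. It contains 0. Let $W^+$ be the set of sums of $t+1$ members of $W$. Then $|W^+|<2^w$.

Our first step is to choose a selection which suits this particular program.

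**Lemma 2** *There is a selection $\sigma$ with the following property, where $V$ is the row space of $A_\sigma$. Each $v\in V\cap W^+$ equals $f(v)A_\sigma$ for exactly one short $f(v)$. Moreover $f(u+v)=f(u)+f(v)$ whenever $u$, $v$ and $u+v$ all lie in $V\cap W^+$.*

Proof: Choose $\sigma$ uniformly at random. A vector in $V$ has ones only at selected coordinates, so a given $v$ lies in $V$ with probability at most $2^{-|v|}$. Since $|W^+|<2^w$, there is a $\sigma$ for which every $v\in V\cap W^+$ has $|v|<w$. By (b), each such $v$ has a short representation. By (a), a sum $f$ of two or three short vectors with $fA_\sigma=0$ is zero. This gives uniqueness and additivity. □

Fix this $\sigma$, and any $b\in\mathbb F_2^m$. Call a subspace $T$ *admissible* if it is spanned by at most $t$ members of $W$ and $T\cap V=\{0\}$. Each $v\in W\cap(V+T)$ can be written uniquely as $v'+\tau$ with $v'\in V$ and $\tau\in T$. Since $v'=v+\tau\in W^+$, we may define

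$$\phi_T(v)=\langle f(v'),b\rangle .$$

By Lemma 2,

$$\phi_T(u+v)=\phi_T(u)+\phi_T(v)\quad\text{if } u,\ v,\ u+v\in W\cap(V+T). \tag{6}$$

An input, a decision or a sequence of decisions is *adapted* to $T$ if its components vanish for all $v\notin V+T$. It is then fixed by the group $\Gamma_T=(V+T)^\perp$. For adapted $z$ define

$$\Phi_Tz=\sum_{v\in W\cap(V+T)}(-1)^{\phi_T(v)}z^v .$$

The map $\Phi_T$ acts separately on each player's variables, takes adapted vectors to adapted vectors, and is its own inverse. If $T\subset T'$ are admissible, then $\Phi_{T'}$ agrees with $\Phi_T$ on vectors adapted to $T$.

**Lemma 3** *For every admissible $T$, the input $y(\sigma,0)$ is adapted to $T$, and $\Phi_T\,y(\sigma,0)=y(\sigma,b)$.*

Proof: By (d), the Fourier expansion of $y(\sigma,\beta)$ as a function of $\beta\in\mathbb F_2^m$ has the form

$$y(\sigma,\beta)=\sum_{f\text{ short}}(-1)^{\langle f,\beta\rangle}e_f$$

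with real vectors $e_f$. Comparing coefficients in (c) gives $ge_f=(-1)^{\langle g,fA_\sigma\rangle}e_f$. Different short $f$ have different $fA_\sigma$, so $e_f$ is the component of $y(\sigma,0)$ at $v=fA_\sigma$. If $e_f\ne0$, then $v\in V\cap W$ and $f(v)=f$. Thus $\Phi_T$ multiplies $e_f$ by $(-1)^{\langle f,b\rangle}$. □

**Lemma 4** *Let $y$ and $z$ be adapted to an admissible $T$. Every objective has the same value at $(\Phi_Ty,\Phi_Tz)$ as at $(y,z)$. If $(y,z)$ satisfies all the constraints of player $j$, so does $(\Phi_Ty,\Phi_Tz)$. The integrality requirements on each player's variables are also preserved.*

Proof: Append to $y$ and to $z$ a coordinate equal to 1 and fixed by $E$. It is unchanged by $\Phi_T$, because $\phi_T(0)=0$. Each $G_r$ is now a bilinear form.

If $g$ fixes $r$, then (3) gives $G_r(y^u,z^v)=(-1)^{\langle g,u+v\rangle}G_r(y^u,z^v)$. So $G_r(y^u,z^v)$ can be nonzero only when $u,v\in W\cap(V+T)$ and $u+v\in U_r\cap(V+T)$.

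The set $U_r\cap(V+T)$ is a subspace contained in $W$. By (6), $\phi_T$ is linear on it, and so agrees there with $\langle g,\cdot\rangle$ for some $g\in E$ depending on $r$. Using (6) again,

$$G_r(\Phi_Ty,\Phi_Tz)=\sum_{u,v}(-1)^{\langle g,u+v\rangle}G_r(y^u,z^v)=G_r(gy,gz)=G_{gr}(y,z).$$

The constraint $gr$ belongs to the same player as $r$, which proves the second assertion. The same calculation applies to an objective, with $\{0\}$ in place of $U_r$.

Finally, for a variable $\omega$, choose $g$ agreeing with $\phi_T$ on $U_\omega\cap(V+T)$. Then $(\Phi_Tz)_\omega=z_{g\omega}$, and $g\omega$ is an integer variable of the same player if $\omega$ is one. □

The next lemma shows that a player with few optimal decisions can enlarge $T$ only a little.

**Lemma 5** *Let $T$ be admissible, with $\dim T+\mu_j\le t$. Suppose $y$ and $h$ are adapted to $T$, and $z_j$ is an optimal decision of player $j$ after $h$. If $j=0$, suppose that this player has integer variables. Then $z_j$ is adapted to some admissible $T'\supset T$ with $\dim T'\le\dim T+\mu_j$.*

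Proof: The group $\Gamma_T$ fixes $y$ and $h$, so by (3) it permutes the optimal decisions. The orbit of $z_j$ therefore has at most $M_j$ elements.

Among the $v$ with $z_j^v\neq0$, choose a maximal set $u_1,\dots,u_a$ which is linearly independent modulo $V+T$. As $g$ ranges over $\Gamma_T$, the vector $(\langle g,u_1\rangle,\dots,\langle g,u_a\rangle)$ takes all $2^a$ values, and different values give different $gz_j$. Hence $a\le\mu_j$. The $u_i$ lie in $W$, so we may let $T'$ be the span of $T$ and the $u_i$. □

**Theorem 6** *Assume (a)–(d). If a program is symmetric under $E$ and satisfies (5), there is a selection $\sigma$ such that its value on $y(\sigma,b)$ is the same for all $b$.*

Proof: Take $\sigma$ from Lemma 2 and fix $b$. We prove the following by induction on $j$. Let $y$ be either $y(\sigma,0)$ or $y(\sigma,b)$. Let $T$ be admissible with $\dim T\le\mu_{j+1}+\dots+\mu_L$, and let $h$ be a history for player $j$ which is adapted to $T$. Then

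$$\mathrm{opt}_j(\Phi_Ty,\Phi_Th)=\mathrm{opt}_j(y,h). \tag{7}$$

By Lemma 3, the theorem is the case $j=L$, $T=\{0\}$.

Since $\Phi_T$ is its own inverse, it is enough to show that the left side of (7) is at least the right side. We may assume that the right side is finite, and attained at $z$.

Put $T_{j+1}=T$. Applying Lemma 5 to players $i=j,j-1,\dots,0$ in turn gives admissible subspaces $T_{j+1}\subset T_j\subset\dots\subset T_0$ such that

$$z_i\text{ is adapted to }T_i,\qquad \dim T_i\le\mu_i+\dots+\mu_L. \tag{8}$$

The lemma applies at each step because $z_{>i}$ is adapted to $T_{i+1}$ and, by (2) and the choice of $z$, the decision $z_i$ is optimal after $z_{>i}$.

If player 0 has no integer variables, the last step is different. We replace $z$ by the average of $gz$ over $g\in\Gamma_{T_1}$. This changes only $z_0$. It preserves every objective value and the constraints of players $0,\dots,j$, so the new $z$ still attains $\mathrm{opt}_j(y,h)$. Averaging removes the components outside $V+T_1$, so (8) holds with $T_0=T_1$.

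Let $y'=\Phi_{T_0}y$ and $z'=\Phi_{T_0}z$. Then $y'=\Phi_Ty$ and $z'_{>j}=\Phi_Th$. By Lemma 4, $(y',z')$ satisfies the integrality requirements and the constraints of players $0,\dots,j$. For $i<j$,

$$F_i(y',z')=F_i(y,z)=\mathrm{opt}_i(y,z_{>i})=\mathrm{opt}_i(y',z'_{>i}).$$

These equalities come from Lemma 4, from (2), and from the induction hypothesis applied with $T_{i+1}$. (When $j=0$ there is nothing to check.) Thus $z'$ is feasible for $j$ on input $y'$. Since $F_j(y',z')=F_j(y,z)$, the inequality follows. □

## 4 Lower bounds for satisfiability and stable sets

**Corollary 7** *There is an absolute constant $\delta>0$ such that the following hold for every program which decides satisfiability in $N$ variables.*

1. *If the program is neutral, it satisfies (1).*
2. *If it is symmetric under the negations of $N'$ specified variables, it satisfies (1) with $N'$ in place of $N$.*
3. *If it is symmetric under all permutations of the variables, it satisfies (1).*

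Proof: There is an $\eta>0$ such that, for every large even $m$, some cubic graph on $m$ vertices has at least $\eta|Q|$ edges leaving each set $Q$ of at most $m/2$ vertices [4]. Let $A$ be its vertex-edge incidence matrix, so $n=3m/2$.

The graph is connected, so the only nonzero $f$ with $fA=0$ is the all-ones vector. Thus (a) holds with $d=m$. A vector in the row space is the set of edges leaving some $Q$ with $|Q|\le m/2$. Thus (b) holds with $w=\eta m/3$. The system $A_\sigma x=b$ is solvable for $b=0$ and unsolvable when $|b|$ is odd.

For parts 1 and 2, identify the $2n=3m$ coordinates with variables under whose negation the program is symmetric. Let $y(\sigma,b)$ contain, for each equation, the four clauses which exclude the assignments violating it. Then (c) holds, and each coordinate of $y(\sigma,b)$ depends on at most one entry of $b$. By Theorem 6, $(1+\log M)\log s\ge\eta m/3$.

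For part 3, use two variables $p_{i,0},p_{i,1}$ for each coordinate $i$, and one further variable $x_0$. Let $g$ exchange $p_{i,0}$ and $p_{i,1}$ when $g_i=1$. For every $i$ include the clauses $p_{i,0}\vee p_{i,1}\vee x_0$ and $p_{i,0}\vee p_{i,1}\vee\neg x_0$. If the values $\alpha,\alpha',\alpha''$ violate an equation on the coordinates $i,i',i''$, include $\neg p_{i,\alpha}\vee\neg p_{i',\alpha'}\vee\neg p_{i'',\alpha''}$. This formula is satisfiable exactly when the system is solvable. Conditions (c) and (d) hold, and Theorem 6 gives the same bound.

In each case take $m$ as large as the number of variables allows. Small numbers of variables are covered by decreasing $\delta$. □

For two levels, the kind of uniqueness considered in [3] is sufficient.

**Corollary 8** *A neutral bilevel linear program which decides satisfiability, and has a unique optimal solution for every formula, has size at least $2^{\delta N}$.*

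Proof: For each $y$, the problem of player 0 is a linear program in which the history affects only the right-hand side and a constant in the objective. It has an optimum for one history, so it has one whenever it is feasible. Player 1 sees only the empty history and has one optimal decision. Hence $M=1$. □

Corollary 8 fails for three levels, because ties can be moved off the optimal play. Take the program of Lemma 1 with $L=1$. Add a player 2, who chooses $a\in[0,1]$, and let player 1 also choose $\theta\in[0,a]$. In (4), write $X_x+X_{\neg x}=\theta$ and $S\le\theta$ in place of $X_x+X_{\neg x}=1$ and $S\le1$. Subtract $\theta/2$ from the objective of player 1, and let player 2 maximize $a-2\theta$.

For given $\theta$, the best payoff of player 1 is $\theta/2$ if $y$ is satisfiable and $-\theta/2$ otherwise. He therefore takes $\theta=a$ in the first case and $\theta=0$ in the second. The unique optimal solution has $a=0$ or $a=1$ respectively, and all other variables are zero. This is why multiplicity must take every history into account.

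We turn to approximation. The input is now the adjacency vector of a graph on $N$ vertices, and $\alpha(y)$ is the size of its largest stable set. Random overdetermined systems, the usual source of such results, are of no use here. They typically have at most one solution, so they force no ties. Condition (b) asks instead for a locally testable code.

We use the following consequence of the construction of Dinur, Evra, Livne, Lubotzky and Mozes [7, Theorem 1.1].

> For every $\rho>0$ there is a $K$ such that, for infinitely many $m$, there is a matrix $A$ over $\mathbb F_2$ with $m$ rows and these properties. Each row has at most $K$ ones. The rank is at most $\rho m$. Every nonzero $f$ with $fA=0$ has $|f|\ge m/K$. Every $v$ in the row space equals $fA$ for some $f$ with $|f|\le K|v|$.

To obtain this form, take their linear code of length $m$ and rate at least $1-\rho$. Its tester chooses uniformly among $\Theta(m)$ tests. Each test is a bounded set of parity checks, and each coordinate occurs in at most four tests. Let the columns of $A$ be all these checks. The third property is the distance of the code. The fourth holds because $|fA|$ is at least the number of tests which $f$ fails, and this is at least a constant times the Hamming distance from $f$ to the code.

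**Corollary 9** *For every $0<\varepsilon<1$ there are $\delta>0$ and infinitely many $N$ for which the following holds. If a program is symmetric under all permutations of the $N$ vertices, and its value always lies between $\varepsilon\alpha(y)$ and $\alpha(y)$, then it satisfies (1).*

Proof: Put $q=\lceil3/\varepsilon\rceil$, and take $A$ as above with $\rho=1/(2q)$ and $m$ large. Then (a) and (b) hold with $d=m/K$ and $w=m/(3K^2)$. Form $m'=\lfloor m/q\rfloor$ disjoint batches of $q$ equations. The rank of $A$ is at most $m'$.

There is a $b^*$ such that every $x$ satisfies fewer than $\varepsilon m'$ whole batches of $Ax=b^*$. Indeed, there are at most $2^{m'}$ values of $Ax$ and $2^{m'}$ sets of batches. A random $b^*$ agrees with a given $Ax$ on a given set of at least $\varepsilon m'$ batches with probability at most $2^{-3m'}$. The same $b^*$ works for every $A_\sigma$.

We use a conflict graph of the kind introduced in [8]. A vertex consists of a batch and an assignment to *both* coordinates of every pair occurring in that batch. The group $E$ acts by adding $g$ to the assignment. Neither the vertex set nor the action depends on $\sigma$, and $m'\le N\le4^{qK}m'$.

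Call a vertex good if its assignment satisfies its batch of $A_\sigma x=b$. In the graph $y(\sigma,b)$, two vertices are non-adjacent exactly when both are good, their batches differ, and they agree on the selected coordinates they share. Condition (c) holds. So does (d), since each adjacency depends on at most $2q$ entries of $b$.

A stable set with more than one vertex gives an assignment satisfying that many batches, and conversely. Thus $\alpha(y(\sigma,0))=m'$ and $\alpha(y(\sigma,b^*))<\varepsilon m'$. The program has different values on these two graphs for every $\sigma$. By Theorem 6, $(1+\log M)\log s\ge w$, which is at least a constant times $N$. □

## 5 Neutral programs which nearly attain the bound

At $M=1$ the order of (1) is correct. Use a variable $\lambda_x\ge0$ for each truth assignment $x$, require $\lambda_x\le1-y_c$ whenever $x$ falsifies $c$, and maximize $\sum\lambda_x$ subject to $\sum\lambda_x\le1$. This neutral one-level program has size $2^{O(N)}$.

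Comparing it with Lemma 1, one might guess that the *sum* of $\log s$ and $\log M$ must be of order $N$. In fact the product is the right quantity. For example, both can be $O(\sqrt{N\log N})$.

**Theorem 10** *For every integer $k$ with $\log N\le k\le N$ there is a neutral 0-1 program with $O(\log N)$ levels which decides satisfiability and has*

$$\log s=O(k),\qquad \log M=O\big((N/k)\log N\big).$$

Proof: A formula $y$ is satisfiable if and only if there is a formula $y^*$, containing no clause with three negative literals, such that $y^*=gy$ for some $g$. The first player will name $y^*$ without naming $g$. The other players will test whether $g$ exists.

Define $\Lambda\subset\mathbb F_2^N\times\mathbb F_2$ as follows. For each set $Q$ of three variables, let $H_Q$ be the set of $g$ for which $gy$ and $y^*$ have the same clauses on $Q$. Put $(v,\beta)$ in $\Lambda$ if, for some $Q$ containing the support of $v$, we have $\langle g,v\rangle=\beta$ for all $g\in H_Q$. Note that $(0,0)\in\Lambda$. Replacing $y$ by $gy$ replaces each $(v,\beta)$ by $(v,\beta+\langle g,v\rangle)$.

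Each $H_Q$ is empty or an affine subspace, and membership in it depends only on the coordinates in $Q$. So $H_Q$ is the solution set of the equations it contributes to $\Lambda$. It follows that $y^*\ne gy$ for all $g$ if and only if $(0,1)$ is a sum of members of $\Lambda$. In that case $N+1$ members suffice.

Divide the variables into $B=\lceil N/k\rceil$ blocks of size at most $k$. A *state* is a pair $(p,\xi)\in\mathbb F_2^N\times\mathbb F_2^B$. Its *entry* in block $a$ is $(p_a,\xi_a)$, where $p_a$ is the part of $p$ in that block. Let $g$ act on states by adding $\langle g,p_a\rangle$ to each $\xi_a$. Two states $(p,\xi)$ and $(p',\xi')$ form a *step* if their entries differ in at most four blocks and

$$\Big(p+p',\ \sum_a(\xi_a+\xi'_a)\Big)\in\Lambda .$$

This relation is preserved when $g$ is applied to $y$ and to both states.

Let the initial state be $(0,0)$ and the final state be $(0,(1,0,\dots,0))$. Both are fixed by the group. Put $R=\lceil\log(N+1)\rceil$. A path of steps between these states expresses $(0,1)$ as a sum of members of $\Lambda$. Conversely, such a sum gives a path of exactly $2^R$ steps. For each term $(v,\beta)$ we add $v$ to $p$ and $\beta$ to $\xi_1$, and we pad with $(0,0)$.

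We test for a path by halving, as in [13]. Player $2R+1$ names $y^*$. The current pair of states starts as the initial and final states, and $R$ rounds follow. In each round an even-numbered player names a midpoint for the current pair, and the next player chooses one of the two halves as the new pair. Let $S=1$ if the last pair is a step, and $S=0$ otherwise. Given $y^*$, the even players can force $S=1$ exactly when a path exists. So the odd players can force $S=0$ exactly when $y$ is satisfiable.

It remains to write this game as a neutral program. The formula $y^*$ and the choices of halves are 0-1 variables fixed by the group. A midpoint is given by one 0-1 variable for each block and each possible entry, with exactly one variable per block equal to 1. The group permutes these variables as it permutes the entries.

Player 0 has objective zero and holds all the constraints. He computes $S$ by a circuit, with a 0-1 variable for each gate and the usual linear inequalities forcing its value. The circuit has four parts.

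1. In each round it updates the current pair, one coordinate at a time, according to the chosen half.
2. For each $(v,\beta)$ with $|v|\le3$, it tests membership in $\Lambda$. This is an OR, over $Q$ and over the appropriate patterns of the sixteen bits of $y$ and $y^*$ on $Q$, of ANDs which recognize the patterns.
3. For each block, it tests whether the last two states have the same entry, by an OR over the possible entries.
4. It computes $S$ as an OR over all sets of at most four blocks and all choices of the two states' entries in those blocks with $|p+p'|\le3$. Each term is an AND which checks these entries, equality in the other blocks, and the corresponding membership in $\Lambda$.

The group permutes the gates in each part and fixes $S$. The size is $2^{O(k)}N^{O(1)}=2^{O(k)}$.

Player $j\ge1$ maximizes $(-1)^jS$ minus a charge for each of his variables which equals 1. The charge is constant on each orbit, and his different orbits receive the charges $1/4,1/8,1/16,\dots$. This is the device of [3], applied to orbits so that neutrality is kept.

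A feasible decision uses at most one variable from each orbit. Its total charge is therefore less than $1/2$, and determines which orbits are used. By backward induction, $S$ takes its minimax value after every feasible history. All optimal decisions of a player give the same $S$, and hence have the same charge.

So each odd player has a single optimal decision, as does player 0. The optimal midpoints of an even player all have the same $p$, so there are at most $2^B$ of them. Thus $M\le2^{BR}$. The value of the program exceeds $-1/2$ if $y$ is satisfiable, and is at most $-1$ otherwise. □
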